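# A direct convergence proof for the implicit box scheme for scalar balance laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the implicit box scheme of Kolb, Lang and Bales for a scalar balance law $u_t+f(u)_x=g(u)$ on the real line. We assume $f,g\in C^1$, $f'\ge\lambda>0$, $g(0)=0$, $g'\le0$, initial data in $L^1\cap L^\infty$, and $\Delta x\le2\lambda\Delta t$. We give a short proof that the scheme converges to the entropy solution. One cell inequality is added to the entropy inequality of the exact solution, and what remains is a Taylor remainder. The proof needs no stability estimate for the scheme and no compactness argument. For data of bounded variation it also gives an $L^1$ error of order $\sqrt{\Delta t}$ on bounded time intervals.

## 1 Introduction

Implicit box schemes suit the simulation and control of gas pipelines because they allow large time steps (see e.g. [6, 9]). Kolb, Lang and Bales [8] justified their scheme by a convergence theorem for scalar balance laws with a strictly increasing flux and a dissipative source, under a lower bound on $\Delta t/\Delta x$. This theorem, Proposition 4 of [8], is our subject.

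The proof in [8] follows the compactness method of Crandall and Majda [5]. Bounds in $L^\infty$, $L^1$ and total variation are derived from an auxiliary monotone scheme and then taken as hypotheses. A space-time variation estimate yields a convergent subsequence. A Lax-Wendroff argument and a discrete entropy inequality with a residual term identify its limit. The variation estimate involves $TV(u_0)$, which the hypotheses of the theorem do not require to be finite. The theory of implicit monotone schemes in [2] does not cover the theorem, since the box scheme need not be monotone (see section 3).

We replace these steps by a direct comparison with the exact solution. The method is Kružkov's doubling of variables [10], which Kuznetsov [11] applied to difference schemes; see also [1, 3]. The idea of using the regularity of the exact solution only, and none of the approximation, is due to Cockburn and Gremaud [4]. The shifted flux $f(v)-\frac{\Delta x}{2\Delta t}v$ is taken from [8].

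Our contribution is a cell inequality that makes this comparison short (Lemma 1). It has the same box form as the scheme, and its source term is evaluated at the constant of the entropy rather than at the numerical solution. After doubling, that term cancels exactly against the source term of the equation.

Sections 2 and 3 describe the problem and the scheme, and section 4 contains the proofs. The only outside result we use is Kružkov's well-posedness theorem, in the form that [8] also relies on.

## 2 Model

We study the Cauchy problem

$$u_t+f(u)_x=g(u)\quad\text{in }\mathbb R\times\mathbb R_+,\qquad u(\cdot,0)=u_0, \tag{1}$$

under the assumptions

$$f,g\in C^1(\mathbb R),\quad f'\ge\lambda>0,\quad g(0)=0,\quad g'\le0,\quad u_0\in L^1(\mathbb R)\cap L^\infty(\mathbb R). \tag{2}$$

We write $\|\cdot\|$ for the norm of $L^1(\mathbb R)$ and set $\operatorname{sgn}0=0$. Let $L\ge1$ bound $|f'|$ and $|g'|$ on $[-\|u_0\|_\infty,\|u_0\|_\infty]$. In particular $\lambda\le L$.

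A bounded weak solution of (1) is an entropy solution if $\eta(u)_t+Q(u)_x\le\eta'(u)g(u)$ holds weakly, with initial value $\eta(u_0)$, for all strictly convex $\eta\in C^2$ and $Q'=\eta'f'$.

**Theorem (Kružkov [10]):** Under (2), problem (1) has a unique entropy solution $u$. If $v$ is the entropy solution for data $v_0\in L^1\cap L^\infty$, then for $t\ge0$

$$\|u(t)\|_\infty\le\|u_0\|_\infty,\qquad \|u(t)-v(t)\|\le\|u_0-v_0\|,\qquad TV(u(t))\le TV(u_0).$$

We use two standard consequences. First, take $\eta(v)=\sqrt{(v-k)^2+\delta}$ and let $\delta\to0$. Since $f$ is increasing, dominated convergence gives

$$\iint\Big(|u-k|\,\phi_s+|f(u)-f(k)|\,\phi_y+\operatorname{sgn}(u-k)\,g(u)\,\phi\Big)\,dy\,ds\ge0 \tag{3}$$

for every $k\in\mathbb R$ and every nonnegative $\phi\in C_0^1(\mathbb R\times(0,\infty))$, where $u=u(y,s)$.

Second, the modulus of continuity

$$\nu(\varepsilon)=\sup\big\{\|u(\cdot+y,t+s)-u(\cdot,t)\|:\ t\ge0,\ |y|\le\varepsilon,\ 0\le s\le\varepsilon\big\}$$

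tends to zero as $\varepsilon\to0$. Indeed, if $TV(u_0)<\infty$, the equation $u_t=g(u)-f(u)_x$ and the bounds above give

$$\nu(\varepsilon)\le\varepsilon\big((1+L)\,TV(u_0)+L\|u_0\|\big). \tag{4}$$

General data are $L^1$ limits of such data, and replacing $u_0$ by $v_0$ changes $\nu$ by at most $2\|u_0-v_0\|$. As usual, $u$ denotes the representative that is continuous in time with values in $L^1$.

## 3 Discretization

Let $r=\Delta t/\Delta x$, $t_n=n\Delta t$ and $I_j=[(j-\frac12)\Delta x,(j+\frac12)\Delta x)$. The box scheme is

$$\frac{u_{j-1}^{n+1}+u_j^{n+1}}2-\frac{u_{j-1}^n+u_j^n}2+r\big(f(u_j^{n+1})-f(u_{j-1}^{n+1})\big)=\Delta t\,\frac{g(u_{j-1}^{n+1})+g(u_j^{n+1})}2. \tag{5}$$

The initial value $u_j^0$ is the mean of $u_0$ over $I_j$.[^1] As in [8], we seek $u^n\in L^1(\mathbb Z)$ and assume

$$\Delta x\le2\lambda\Delta t. \tag{6}$$

We identify $u^n$ with the step function equal to $u_j^n$ on $I_j$, and put $\tilde u(\cdot,t)=u^n$ for $t_n\le t<t_{n+1}$.

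In terms of the functions

$$p(v)=rf(v)-\frac v2-\frac{\Delta t}2g(v),\qquad q(v)=rf(v)-\frac v2+\frac{\Delta t}2g(v),$$

the scheme reads

$$u_j^{n+1}+p(u_j^{n+1})=q(u_{j-1}^{n+1})+\frac{u_{j-1}^n+u_j^n}2. \tag{7}$$

By (2) and (6) we have $rf'-\frac12\ge0$ and $g'\le0$, so $|q'|\le p'$. Hence, for all $v,k\in\mathbb R$,

$$|q(v)-q(k)|\le|p(v)-p(k)|=r|f(v)-f(k)|-\frac12|v-k|+\frac{\Delta t}2|g(v)-g(k)|. \tag{8}$$

*Remark:* The function $q$ may decrease, so the scheme need not be monotone. For $f(v)=v$, $g(v)=-v$ and $\Delta x=2\Delta t$, a unit impulse at $j=0$ produces a negative value at $j=2$ after one step.

[^1]: Formula (18) of [8] is printed without the factor $1/\Delta x$. The estimates drawn from it there are those of cell means.

## 4 Analysis and convergence results

### Existence of the discrete solution

We first check that the scheme is well defined. This was shown in [8, Proposition 1], and we include a shorter argument for completeness. The convergence proof uses none of its estimates.

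**Proposition 1 (solvability):** Assume (2) and (6). For every $u^n\in L^1(\mathbb Z)$, the scheme (5) has exactly one solution $u^{n+1}\in L^1(\mathbb Z)$.

*Proof:* By (7) we must solve $v_j+p(v_j)=q(v_{j-1})+w_j$ for a given $w\in L^1(\mathbb Z)$. Let $v,\hat v$ be solutions for $w,\hat w$ that tend to zero as $j\to-\infty$. Since $p$ is nondecreasing, (8) gives

$$|v_j-\hat v_j|+|p(v_j)-p(\hat v_j)|\le|p(v_{j-1})-p(\hat v_{j-1})|+|w_j-\hat w_j|.$$

Summing over $j$ yields $\sum|v_j-\hat v_j|\le\sum|w_j-\hat w_j|$, which proves uniqueness.

If $w_j=0$ for $j<-N$, put $v_j=0$ there and solve from left to right. This is possible because $v\mapsto v+p(v)$ is a bijection of $\mathbb R$. Comparison with the zero solution shows $v\in L^1(\mathbb Z)$. For general $w$, the solutions for these truncations of $w$ form a Cauchy sequence in $L^1(\mathbb Z)$, and its limit is a solution. ∎

### A cell inequality

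**Lemma 1:** Assume (2) and (6). Let $a=u_j^{n+1}$, $b=u_{j-1}^{n+1}$, $c=u_j^n$ and $d=u_{j-1}^n$ satisfy (5). Then for every $k\in\mathbb R$

$$\begin{aligned}\frac{|a-k|+|b-k|}2-\frac{|c-k|+|d-k|}2\le{}&r\big(|f(b)-f(k)|-|f(a)-f(k)|\big)\\&+\frac{\Delta t}2\big(|g(b)-g(k)|-|g(a)-g(k)|\big)+\Delta t\operatorname{sgn}(a-k)\,g(k).\end{aligned} \tag{9}$$

*Proof:* Since $q(k)-p(k)=\Delta t\,g(k)$, equation (7) is equivalent to

$$(a-k)+\big(p(a)-p(k)\big)=\big(q(b)-q(k)\big)+\frac{(c-k)+(d-k)}2+\Delta t\,g(k).$$

Multiply by $\operatorname{sgn}(a-k)$. The monotonicity of $p$ and the inequality in (8) give

$$|a-k|+|p(a)-p(k)|\le|p(b)-p(k)|+\frac{|c-k|+|d-k|}2+\Delta t\operatorname{sgn}(a-k)\,g(k).$$

Inserting the identity in (8) for $v=a$ and $v=b$ gives (9). ∎

### Convergence

**Proposition 2 (convergence):** Assume (2), (6) and $\Delta t\le1$. Let $u$ be the entropy solution of (1), and let $\tilde u$ be given by the scheme (5) with $u^n\in L^1(\mathbb Z)$. Then

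$$\|\tilde u(t)-u(t)\|\le\|u^0-u_0\|+C(1+t)\,\nu(\sqrt{\Delta t})\qquad\text{for all }t\ge0, \tag{10}$$

where $C$ depends only on $L$. Consequently, along any sequence of meshes satisfying (6) with $\Delta t\to0$, we have $\tilde u(t)\to u(t)$ in $L^1(\mathbb R)$, uniformly on bounded time intervals. In particular, $\tilde u\to u$ in $L^1_{\rm loc}(\mathbb R\times\mathbb R_+)$.

*Proof:* We smooth the error, show that the smoothed error grows by at most $C\nu(\sqrt{\Delta t})\,\Delta t$ per step, and sum. Put $\varepsilon=\sqrt{\Delta t}$ and $\nu=\nu(\varepsilon)$. The letter $C$ denotes constants that depend only on $L$. Note that $\Delta x\le2L\Delta t$.

*Step 1: the smoothed error.* Fix a smooth $\rho\ge0$ with integral one and compact support in $(-1,1)\times(0,1)$. Let $\rho_\varepsilon(y,s)=\varepsilon^{-2}\rho(y/\varepsilon,s/\varepsilon)$. For $\psi\in\{\mathrm{id},f,g\}$, $z\in\mathbb R$ and $t\ge0$, consider

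$$A_\psi^n(z,t)=\int\big|\psi(u^n(x))-\psi(u(x+z,t))\big|\,dx$$

and its mollification

$$\iint A_\psi^n(z+y,t+s)\,\rho_\varepsilon(y,s)\,dy\,ds=\iiint\big|\psi(u^n(x))-\psi(u(y,s))\big|\,\rho_\varepsilon(y-x-z,s-t)\,dx\,dy\,ds.$$

We denote this smooth function of $(z,t)$ by $E^n$, $F^n$, $G^n$ for $\psi=\mathrm{id},f,g$ respectively. All integrals here and below converge absolutely, because $u^n$ and $u(s)$ are bounded and integrable, $\psi$ is locally Lipschitz, and $g(0)=0$.

For $|y|\le\varepsilon$ and $0\le s\le\varepsilon$, the triangle inequality eliminates the numerical solution:

$$\big|A_\psi^n(z+y,t+s)-A_\psi^n(z,t)\big|\le\big\|\psi(u(\cdot+y,t+s))-\psi(u(\cdot,t))\big\|\le L\nu. \tag{11}$$

The derivatives of $\rho_\varepsilon$ of order one and two have integral zero and $L^1$ norm at most $C\varepsilon^{-2}$. To differentiate the mollification, put the derivative on $\rho_\varepsilon$ and subtract the constant $A_\psi^n(z,t)$ under the integral. Then (11) shows that

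$$\text{all first and second derivatives of }E^n,F^n,G^n\text{ are bounded by }K:=C\nu/\Delta t. \tag{12}$$

The smoothed error is

$$e^n(t)=\tfrac12\big(E^n(0,t)+E^n(\Delta x,t)\big).$$

Since $A^n_{\rm id}(0,t)=\|u^n-u(t)\|$, (11) and (12) give

$$\big|e^n(t)-\|u^n-u(t)\|\big|\le L\nu+\tfrac12K\Delta x\le C\nu. \tag{13}$$

*Step 2: the two entropy inequalities.* Fix $n$ and put

$$S=\iiint\operatorname{sgn}\big(u^{n+1}(x)-u(y,s)\big)\,g(u(y,s))\,\rho_\varepsilon(y-x,s-t_n)\,dx\,dy\,ds.$$

Apply (9) in the cell containing $x$, with $k=u(y,s)$. Multiply by $\rho_\varepsilon(y-x,s-t_n)$ and integrate over $x,y,s$. The values $b$ and $d$ are taken at $x-\Delta x$, so a change of variable turns their terms into those with $z=\Delta x$. Writing $[H]=H(\Delta x,t_n)-H(0,t_n)$, we obtain

$$e^{n+1}(t_n)-e^n(t_n)\le r\,[F^{n+1}]+\frac{\Delta t}2[G^{n+1}]+\Delta t\,S. \tag{14}$$

Next apply (3) with $k=u^{n+1}(x)$ and $\phi(y,s)=\rho_\varepsilon(y-x,s-t_n)$, and integrate over $x$. The sign factor is now the opposite of the one in $S$, so

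$$0\le-\partial_tE^{n+1}(0,t_n)-\partial_zF^{n+1}(0,t_n)-S. \tag{15}$$

*Step 3: Taylor's formula.* Add $\Delta t$ times (15) to (14). The term $S$ cancels. Adding $e^{n+1}(t_{n+1})-e^{n+1}(t_n)$ to both sides leaves

$$\begin{aligned}e^{n+1}(t_{n+1})-e^n(t_n)\le{}&\Big(e^{n+1}(t_{n+1})-e^{n+1}(t_n)-\Delta t\,\partial_tE^{n+1}(0,t_n)\Big)\\&+r\Big([F^{n+1}]-\Delta x\,\partial_zF^{n+1}(0,t_n)\Big)+\frac{\Delta t}2[G^{n+1}].\end{aligned}$$

By (12), the three terms on the right are at most $K\Delta t(\Delta t+\frac12\Delta x)$, $\frac12K\Delta t\Delta x$ and $\frac12K\Delta t\Delta x$. Their sum is at most $C\nu\Delta t$. Summing over the time steps gives

$$e^n(t_n)\le e^0(0)+Ct_n\nu.$$

Using (13) at both ends proves (10) for $t=t_n$. For $t_n\le t<t_{n+1}$, add $\|u(t)-u(t_n)\|\le\nu(\Delta t)\le\nu$.

Finally, let $\Delta t\to0$. Then $\nu\to0$, and $\Delta x\to0$ by (6), so the cell means $u^0$ converge to $u_0$ in $L^1(\mathbb R)$. Hence the right-hand side of (10) tends to zero, uniformly for bounded $t$. ∎

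*Remark:* Proposition 2 contains Proposition 4 of [8]. That statement also assumes a fixed ratio $\Delta t/\Delta x$ and that the $L^\infty$ norm, the $L^1$ norm and the total variation of $u^n$ do not increase with $n$. None of these assumptions is needed here.

*Remark:* If $TV(u_0)<\infty$, then $\|u^0-u_0\|\le\Delta x\,TV(u_0)$. Together with (4) and (10), this gives

$$\|\tilde u(t)-u(t)\|\le C(1+t)\big(TV(u_0)+\|u_0\|\big)\sqrt{\Delta t}.$$

## 5 Conclusion

Under (2) and (6), the convergence of the box scheme follows from one cell inequality and Taylor's formula. The numerical solution drops out in (11), which is why its size and variation never have to be estimated. The same argument covers data of unbounded variation and meshes with unbounded ratio $\Delta t/\Delta x$. As in [8], the analysis concerns scalar equations on the whole line. It makes no claim about the system of gas dynamics or about coupling conditions in networks.
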